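# Repelling equilibria and a learning threshold in nearly balanced coordination/anti-coordination games on dense random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known graph-theoretic conditions under which coordinating and anti-coordinating players reach a pure Nash equilibrium say little about typical networks or about the time required. We locate the point at which learning breaks down on dense undirected random graphs, when every player has threshold $1/2$. Consider a uniformly random graph on $n$ players, and let $D$ be the number of coordinating players minus the number of anti-coordinating ones. The following statements hold with high probability.

If $D\ge(1+\varepsilon)\sqrt{n\log n}$, asynchronous best response dynamics started from a consensus reaches an equilibrium in $O(n\log n)$ steps. If $-\varepsilon_0n\le D\le(1-\varepsilon)\sqrt{n\log n}$, where $\varepsilon_0>0$ is a small absolute constant, it needs $\exp(n^{\Omega(1)})$ steps from any start chosen independently of the graph. It needs $\exp(\Omega(n))$ steps if in addition $D\le-2n^{3/4}$. The lower bounds also hold for logit dynamics under every noise schedule. When $D/n$ tends to a small negative constant, equilibria exist and are nevertheless missed for an exponentially long time.

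## I. Introduction

On an undirected network, a population of coordinating players settles under asynchronous best responses, and so does a population of anti-coordinating players [2]. A mixture of the two may never settle. Arditti, Como, Fagnani and Vanelli [1] proved that a pure Nash equilibrium exists if the coordinating players form a cohesive set in the sense of Morris [3]. If that set is also indecomposable, an equilibrium can be reached from every configuration.

These results leave open whether a large mixed population finds an equilibrium in reasonable time on a typical network. Indecomposability fails on almost every graph once a positive fraction of the players anti-coordinate. Nor is it clear whether the loss of cohesiveness obstructs learning.

We address these questions for Erdős–Rényi graphs with fixed link probability $p\le1/2$ and players with threshold $1/2$. The relevant parameter is the surplus $D$ of coordinating players, and its critical value is
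$$D^*\sim\sqrt{\tfrac{1-p}{p}\,n\log n}.$$
This is smaller, by a factor $\sqrt2$, than the surplus at which cohesiveness appears.

Theorem 1 treats $-\varepsilon_0n\le D\le(1-\varepsilon)D^*$. From any start independent of the graph, no equilibrium is visited for a stretched-exponential time. With a small linear majority of anti-coordinating players, a positive fraction of the population remains dissatisfied for an exponential time. The theorem covers every rule in which a uniformly random player revises and, if dissatisfied, switches with probability at least $1/2$.

Theorem 2 treats $D\ge(1+\varepsilon)D^*$. There, best response dynamics converges in $O(n\log n)$ steps from any sufficiently biased start independent of the graph. Theorem 3 extends the lower bounds to all sufficiently large mean degrees.

The mechanism is informally as follows. Suppose that, at an equilibrium, the average neighborhood vote is $h$ standard deviations away from a tie. Changing $k$ actions then dissatisfies about $e^{-h^2/2}\sqrt{nk}$ other players. Until $k$ is about $ne^{-h^2}$, these players outnumber the $k$ who could undo the change, so the dynamics drifts away. This barrier disappears at $h=\sqrt{\log n}$, which corresponds to $D=D^*$. The main task is to establish it for all equilibria and all perturbations at once.

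### A. Related work

The closest results are those of [1] and their extension to signed networks [4]. With threshold $1/2$ the model is also called the fashion game. Deciding whether it has a pure equilibrium is NP-hard [5], and homophily conditions ensure that it does [6]. Cao, Sánchez and Zhang [7] add stubborn players and show that local obstructions destroy all equilibria on sparse random graphs. They study the dynamics through a mean-field approximation. For convergence on random graphs when all players have the same type, see [8], [9].

Exponential lower bounds for uncoupled learning are known for worst-case games [10]. Exponentially long transients have been observed numerically in asymmetric spin systems [11], [12]. We know of no earlier proof of such transients, or of a threshold for the convergence time, in the present game on random graphs.

Several of our tools have precedents. Lemma 2 is a planting argument in the spirit of [13]. Definition 1 combines an overlap gap [14] with a drift condition, and rests on the classical square-root sensitivity of majority votes. The auxiliary existence result follows the second-moment approach to friendly partitions and local optima [15]–[17], together with Lindeberg's replacement method and Marton's coupling [18].

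## II. Problem formulation

### A. Definition of the game

Let $W$ be the adjacency matrix of a simple undirected graph on $\mathcal V=\{1,\dots,n\}$. A vector $\delta\in\{\pm1\}^n$ divides the players into the coordinating set $\mathcal R=\{i:\delta_i=1\}$ and the anti-coordinating set $\mathcal S=\{i:\delta_i=-1\}$. For a configuration $x\in\mathcal X=\{\pm1\}^n$, put
$$f_i(x)=\sum_jW_{ij}x_j,\qquad u_i(x)=\delta_ix_if_i(x),\qquad M(x)=\sum_ix_i .$$
The utilities $u_i$ define a game strategically equivalent to that of [1] with threshold $r=1/2$.

Player $i$ is *dissatisfied* at $x$ if $u_i(x)<0$. Let $\mathcal N_m$ be the set of configurations with at most $m$ dissatisfied players. Thus $\mathcal N_0$ is the set of pure Nash equilibria. An equilibrium is *strict* if all utilities are positive. Distances in $\mathcal X$ are Hamming distances.

At each time step one player is activated, uniformly at random and independently of the graph and of the past. Only she may change her action. Under *best response dynamics* she chooses an optimal action, with ties broken arbitrarily.

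More generally, a learning rule is *responsive* if an activated dissatisfied player switches with probability at least $1/2$, conditionally on the graph and the history. Nothing is required of an activated player who is not dissatisfied. Best response dynamics is responsive, and so is logit dynamics with any time-varying noise level. We write $x(t)$ for the trajectory and
$$T=\inf\{t:x(t)\in\mathcal N_0\}.$$

The links are present independently with probability $p\in(0,1/2]$. The roles $\delta$ and the start $x(0)$ are always chosen independently of the graph. We set
$$D=|\mathcal R|-|\mathcal S|,\qquad d=\frac{\max\{0,-D\}}n,$$
$$\sigma^2=(n-1)p(1-p),\qquad D^*=\frac\sigma p\sqrt{2\log\sigma}.$$
*With high probability* (whp) means with probability tending to one as $n\to\infty$, over both the graph and the dynamics.

### B. Some examples

The following examples show what the conditions of [1] give for fixed $p$.

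**Example 1.** The set $\mathcal R$ is $\frac12$-cohesive exactly when $f_i(\delta)\ge0$ for all $i\in\mathcal R$. If $D\sim\alpha D^*$ with $\alpha>0$, each of these inequalities fails with probability $n^{-\alpha^2/2+o(1)}$. By a union bound, $\mathcal R$ is cohesive whp if $\alpha>\sqrt2$. By inequality (1) in the Appendix, it is whp not cohesive if $\alpha<\sqrt2$.

**Example 2.** Suppose that both types have linear size, and split $\mathcal R$ into two halves. Whp every coordinating player has most of her neighbors in the union of $\mathcal S$ and her own half. Thus $\mathcal R$ is not $\frac12$-indecomposable, and the convergence theorem of [1] does not apply.

## III. Main results

We begin with the obstruction to learning.

**Theorem 1.** There are absolute constants $\varepsilon_0,c_0>0$ such that the following holds for every fixed $p\in(0,1/2]$, every responsive rule, and every start independent of the graph.

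1. Fix $\alpha\in[0,1)$ and $0<\beta<\min\{1/2,1-\alpha^2\}$. If $-\varepsilon_0n\le D\le\alpha D^*$, then whp $T>\exp(n^\beta)$.
2. If $-\varepsilon_0n\le D\le-n/\sqrt\sigma$, then whp more than $d^3n$ players are dissatisfied at every time $t\le e^{c_0n}$. In particular, $T>e^{c_0n}$.

Here $n/\sqrt\sigma$ is of order $n^{3/4}$. The next result shows that the restriction $\alpha<1$ cannot be replaced by any larger bound.

**Theorem 2.** Fix $p\in(0,1/2]$, $\alpha>1$ and $\varepsilon>0$, and let the start be independent of the graph. Whp best response dynamics reaches a strict Nash equilibrium in $O(n\log n)$ steps in each of the following cases:

1. $D\ge\alpha D^*$ and $|M(x(0))|\ge\alpha D^*$;
2. $D\ge\varepsilon n$ and $x(0)$ is uniformly random.

Together, the theorems identify a sharp transition.

**Corollary 1.** Fix $p\in(0,1/2]$, assume $D\ge-\varepsilon_0n$, and consider best response dynamics from a start independent of the graph.

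1. Let $|M(x(0))|/n$ be bounded away from zero, as it is for a consensus. Whp $T=O(n\log n)$ if $\liminf D/D^*>1$, and $T\ge\exp(n^{\Omega(1)})$ if $\limsup D/D^*<1$.
2. Let $x(0)$ be uniformly random and $|\mathcal R|/n\to\rho$. Whp $T=O(n\log n)$ if $\rho>1/2$, and $T>e^{c_0n}$ if $\rho<1/2$.

Theorem 1 allows $T=\infty$. The following auxiliary fact shows that it is not merely a statement about nonexistence of equilibria.

**Proposition 1.** The constant $\varepsilon_0$ can be chosen so that, if $p=1/2$ and $D/n$ converges to a limit in $[-\varepsilon_0,0)$, then whp the game has a strict Nash equilibrium.

For such populations, almost every network has an absorbing state of the best response dynamics, and every responsive rule needs exponential time to find one.

## IV. Outline of proofs and extensions

The lower bounds rest on a deterministic property.

**Definition 1 (repelling set).** Let $k$ be a positive integer. A set $\mathcal Y\subseteq\mathcal X$ is *$k$-repelling* if, whenever $x\in\mathcal Y$ and $k\le\operatorname{dist}(x,y)\le8k$,

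- $y\notin\mathcal Y$, and
- at least $20k$ players $i$ with $y_i=x_i$ are dissatisfied at $y$.

The second condition pushes the dynamics away from $x$. The first separates $\mathcal Y$ into distant clusters, so that the size of $\mathcal Y$ does not enter the next bound.

**Lemma 1.** If $\mathcal Y$ is $k$-repelling and $\operatorname{dist}(x(0),\mathcal Y)>4k$, a responsive rule visits $\mathcal Y$ within $t$ steps with probability at most $t\,4^{-k}$.

To control all equilibria simultaneously, we average over the roles. Let $\nu(x)$ be the number of players with $f_i(x)=0$, and put
$$\Omega_D=\binom n{(n+D)/2},\qquad V_m=\sum_{j\le m}\binom nj .$$

**Lemma 2.** Let $\mathcal P$ be a property of pairs $(x,W)$ that is preserved by relabeling the nodes. Then
$$\mathbb E\,\#\{x\in\mathcal N_m:\mathcal P(x,W)\}\le\frac{V_m}{\Omega_D}\sum_{x\in\mathcal X}\mathbb E\big[2^{\nu(x)}\mathbf 1_{\mathcal P(x,W)}\big].$$

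The equilibrium constraints have disappeared from the right-hand side. For a nearly balanced population, $\Omega_D$ is close to $2^n$ on the exponential scale. A small exponential bound for one fixed configuration is therefore enough.

**Lemma 3.** There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Fix $\alpha\in[0,1)$ and $\max\{1/2,\alpha^2\}<\gamma<1$. Let $p=p(n)\le1/2$, let $\sigma$ exceed a sufficiently large constant $\sigma_0(\alpha,\gamma)$, and let $-\varepsilon_0n\le D\le\alpha D^*$. Then there is a deterministic integer $k\ge n\sigma^{-2\gamma}$ such that whp $\mathcal N_{d^3n}$ is $k$-repelling and has distance more than $4k$ from $x(0)$. If $D\le-n/\sqrt\sigma$, then also $k\ge c_0n$.

Applying Lemma 1 with $t=\lfloor e^k\rfloor$ gives a result that includes sparse graphs.

**Theorem 3.** Under the assumptions of Lemma 3, for every responsive rule, whp more than $d^3n$ players are dissatisfied at all times $t\le\exp(n\sigma^{-2\gamma})$. If $D\le-n/\sqrt\sigma$, the same holds at all times $t\le e^{c_0n}$.

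For fixed $p$ we have $\sigma^2\asymp n$, and Theorem 1 follows.

Above the threshold, all but $n^{1/2-\eta}$ players soon stop moving, for some $\eta>0$. The remaining players are handled by the next lemma.

**Lemma 4.** Fix $\eta\in(0,1/2)$ and let $|B|\le n^{1/2-\eta}$. Fix the links inside $B$ and the actions outside $B$. Suppose that the variables $Z_i=\sum_{j\notin B}W_{ij}x_j$, $i\in B$, are independent, with all point probabilities $O(\log n/\sqrt n)$. Then whp $\lceil1/\eta\rceil$ stages of elimination of strictly dominated actions leave a single configuration of the game restricted to $B$.

The same lemma converts an approximate equilibrium into an exact one in the proof of Proposition 1. All proofs are in the Appendix.

## V. Conclusion

On dense random networks with threshold $1/2$, fast learning from a biased start survives the loss of cohesiveness. It breaks down when the coordinating surplus falls by a further factor $\sqrt2$. From there down to a small linear anti-coordinating majority, every equilibrium repels every responsive rule.

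Several questions remain open. We have not proved fast convergence from unbiased starts when $D^*<D=o(n)$, nor settled existence in the slow regime when $D=o(n)$. We have no matching upper bounds in the slow regime. Large anti-coordinating majorities and thresholds other than $1/2$ are also outside our results.

## References

[1] L. Arditti, G. Como, F. Fagnani, M. Vanelli, "Equilibria and learning dynamics in mixed network coordination/anti-coordination games," arXiv:2109.12692, 2021.

[2] P. Ramazi, J. Riehl, M. Cao, "Networks of conforming or nonconforming individuals tend to reach satisfactory decisions," *PNAS* 113, 2016.

[3] S. Morris, "Contagion," *Rev. Econ. Stud.* 67, 2000.

[4] M. Vanelli, L. Arditti, G. Como, F. Fagnani, "On signed network games with binary actions," arXiv:2505.09799, 2025.

[5] Z. Cao, X. Yang, "The fashion game: network extension of matching pennies," *Theoret. Comput. Sci.* 540–541, 2014.

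[6] B. Zhang, Z. Cao, C.-Z. Qin, X. Yang, "Fashion and homophily," *Oper. Res.* 66, 2018.

[7] W. Cao, A. Sánchez, B. Zhang, "Network games with heterogeneous players," arXiv:2607.05932, 2026.

[8] J. Chellig, C. Durbac, N. Fountoulakis, "Best response dynamics on random graphs," *Games Econ. Behav.* 131, 2022.

[9] D. Mohan, P. Prałat, "Asynchronous majority dynamics on binomial random graphs," *APPROX/RANDOM*, 2024.

[10] S. Hart, Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games Econ. Behav.* 69, 2010.

[11] A. Crisanti, H. Sompolinsky, "Dynamics of spin systems with randomly asymmetric bonds: Ising spins and Glauber dynamics," *Phys. Rev. A* 37, 1988.

[12] K. Nützel, "The length of attractors in asymmetric random neural networks with deterministic dynamics," *J. Phys. A* 24, 1991.

[13] D. Achlioptas, A. Coja-Oghlan, "Algorithmic barriers from phase transitions," *FOCS*, 2008.

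[14] D. Gamarnik, "The overlap gap property: a topological barrier to optimizing over random structures," *PNAS* 118, 2021.

[15] D. Gamarnik, Q. Li, "On the max-cut of sparse random graphs," *Random Struct. Algorithms* 52, 2018.

[16] D. Minzer, A. Sah, M. Sawhney, "On perfectly friendly bisections of random graphs," arXiv:2305.03543, 2023.

[17] Y. Dandi, D. Gamarnik, L. Zdeborová, "Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality," arXiv:2305.03591, 2023.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory* 32, 1986.

[19] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.* 20, 1992.

[20] J. Pitman, "Probabilistic bounds on the coefficients of polynomials with only real zeros," *J. Combin. Theory A* 77, 1997.

[21] Z. Füredi, J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica* 1, 1981.

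[22] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. AMS* 6, 1955.

## Appendix

*Notation for proofs.* The positive constants $c,C$ may change from line to line. They are absolute up to the end of the proof of Lemma 3, and afterwards may depend on the fixed parameters. We write $\phi,\Phi$ for the standard normal density and distribution function, and
$$h(x)=p|M(x)|/\sigma,\qquad\theta(x)=e^{-h(x)^2/2}.$$

Each link belongs to two rows of $W$. Hence Finner's inequality [19] gives, for nonnegative $g_i$ depending only on row $i$,
$$\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^2)^{1/2}.\tag{1}$$

Let $S$ be a sum of independent variables, each supported on two consecutive integers, with mean $\mu$ and variance $v^2$. The local limit theorem [20] states that $|v\,\mathbb P(S=j)-\phi((j-\mu)/v)|\le C/v$ for all integers $j$. For $v\ge C$ it implies
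$$\mathbb P(S=j)\asymp v^{-1}e^{-(j-\mu)^2/2v^2}\qquad\text{if }|j-\mu|\le v^{4/3}.\tag{2}$$
Indeed, apply it after tilting the law exponentially to have mean $j$. The cumulant generating function $K$ satisfies $|K'''|\le K''$, so the tilt is $O(v^{-2/3})$ and the cubic error in the exponent is $O(1)$.

**Lemma 5.** Let $\sigma\ge C$, and fix $x$ with $M(x)\ge0$. Write $h=h(x)$.

(a) If $\theta\ge\max\{\theta(x),1/\sigma\}$, then $\mathbb P(f_i(x)\le0)\le C\theta$ and $\mathbb P(|f_i(x)|\le2)\le C\theta/\sigma$.

(b) If $\theta(x)\ge1/\sigma$, each of the events $f_i(x)>0$ and $f_i(x)<0$ has probability at least $c\theta(x)/(1+h)$.

(c) Let $\theta(x)\ge1/\sigma$, $y_i=x_i$, and $\tau^2=p(1-p)\operatorname{dist}(x,y)$. If $C\le\tau\le\sigma/(2+2h)$, then
$$\mathbb P(f_i(x)f_i(y)<0)\ge c\,\theta(x)\,\tau/\sigma .$$

*Proof.* The variable $f_i(x)$ has variance $\sigma^2$ and mean within $1$ of $h\sigma$. If $h\le3\sqrt{\log\sigma}$, part (a) follows from Bernstein's inequality and (2). Otherwise Bernstein's inequality gives $\mathbb P(f_i(x)\le2)\le\sigma^{-4}$. For (b), sum (2) over the $\lfloor\sigma/(1+h)\rfloor$ integers on either side of zero.

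For (c), write $f_i(x)=a+b$ and $f_i(y)=a-b$, where $b$ collects the coordinates on which $x$ and $y$ differ. Then $a,b$ are independent, with variances $\sigma^2-\tau^2$ and $\tau^2$. Choose a sign $s$ with $s\,\mathbb Eb\ge0$. The conditions
$$s(b-\mathbb Eb)\in[\tau,2\tau],\qquad s(a+b)\in[1,\tau]$$
force $f_i(x)f_i(y)<0$, and at least $c\tau^2$ integer pairs $(a,b)$ satisfy them. For each pair, $|a-\mathbb Ea|\le h\sigma+4\tau$, and
$$\frac{(h\sigma+4\tau)^2}{\sigma^2-\tau^2}\le h^2+C.$$
By (2), each pair has probability at least $c\theta(x)/(\sigma\tau)$. ∎

### Proof of Lemma 1

Assume that $\mathcal Y$ is nonempty, and assign to each configuration a nearest point of $\mathcal Y$. Suppose that $x(t')=x'\in\mathcal Y$. Let $s<t'$ be the last time at which the distance to $x'$ equals $4k$, and let $z$ be the point assigned to $x(s)$.

Then $\operatorname{dist}(z,x')\le8k$, so Definition 1 gives $\operatorname{dist}(z,x')<k$. Consequently, starting at time $s$, the distance to $z$ falls from above $3k$ to $k$ without reaching $5k$.

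We bound the probability of this last event for a fixed $s$, conditionally on the history, which determines $z$. While the distance to $z$ lies in $[k,5k]$, it decreases with probability at most $5k/n$ and increases with probability at least $10k/n$. Thus $2^{-\operatorname{dist}(x(\cdot),z)}$ is a supermartingale in this range. By optional stopping, the event has probability at most $2^{-3k}/2^{-k}=4^{-k}$. Summing over $s$ proves the lemma. ∎

### Proof of Lemma 2

The law of $W$ is invariant under relabeling. The left-hand side is therefore the same for all $\Omega_D$ role vectors with sum $D$, and we may average over them.

Given $(x,W)$, the role of a player with $f_i(x)\ne0$ is determined by whether she is dissatisfied. Hence at most $2^{\nu(x)}V_m$ role vectors place $x$ in $\mathcal N_m$. ∎

### Proof of Lemma 3

Fix $\gamma'$ with $\max\{1/2,\alpha^2\}<\gamma'<\gamma$. We choose a small absolute constant $\varepsilon_1$, then a smaller absolute constant $\varepsilon_0$, and then a large $\sigma_0$. Put
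$$\theta_0=\max\{\sigma^{-\gamma'},\ \varepsilon_1\min(1,d\sqrt\sigma)\},\qquad L=\log(1/\theta_0),$$
$$k=\lfloor n\theta_0^2/L^4\rfloor,\qquad m=d^3n .$$
Then $\theta_0\le\varepsilon_1$ and $L\le\log\sigma$, and $k$ satisfies the stated lower bounds. Since $|D|\le n/2$ and $d\le\varepsilon_0$, elementary binomial estimates give
$$V_me^{2m}\le e^{nd^2},\qquad \max_M\Omega_M\le e^{D^2/n}\,\Omega_D,\qquad V_{8k}\le e^{CkL}.\tag{3}$$
Utilities are invariant under $x\mapsto-x$, so we may assume $M(x)\ge0$ in all estimates.

**Step I: whp every $x\in\mathcal N_m$ has $\theta(x)>\theta_0$.**

Fix a value $M\ge0$ of $M(x)$ for which $\theta(x)\le\theta_0$. Put $\Delta=M-D$ and $\ell=d+1/\sigma$. Since $\sigma/p\ge n/(4\sigma)$, we have $M\ge\sqrt{2L}\,n/(4\sigma)$.

If $D\le0$, then $\Delta=M+nd$. If $D>0$, then $\theta_0=\sigma^{-\gamma'}$ and $M\ge\sqrt{\gamma'}D^*$, so $\Delta\ge(1-\alpha/\sqrt{\gamma'})M$. In both cases our choice of constants ensures that
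$$\Delta\ge n\ell,\qquad \Omega_M/\Omega_D\le e^{nd^2},$$
and that $M\theta_0/\Delta$ is as small as we wish.

Let $Y=\sum_ix_i\mathbf 1\{f_i(x)<0\}$, and note that $\Delta/2=\sum_ix_i\mathbf 1\{\delta_i=-x_i\}$. For a player who is neither tied nor dissatisfied, the conditions $\delta_i=-x_i$ and $f_i(x)<0$ are equivalent. Therefore $x\in\mathcal N_m$ implies
$$Y\ge\Delta/2-\nu(x)-m.\tag{4}$$

The law of $f_i(x)$ depends on $i$ only through $x_i$, and the two possible laws can be coupled to differ by at most $2$. Lemma 5(a) thus gives $\mathbb EY\le CM\theta_0+Cn\theta_0/\sigma$. By (1) and Lemma 5(a), for $0\le\lambda\le1$,
$$\begin{aligned}\log\mathbb Ee^{\lambda Y+2\nu(x)}&\le\lambda\mathbb EY+Cn\theta_0(\lambda^2+1/\sigma)\\&\le\lambda\Delta/4+C_1n\theta_0(\lambda^2+1/\sigma),\end{aligned}$$
where $C_1$ is absolute.

Apply Lemma 2 to the property that $M(x)=M$ and (4) holds. By (3) and the exponential Markov inequality, the expected number of $x\in\mathcal N_m$ with $M(x)=M$ is at most
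$$\exp\Big(n\big[2d^2-\lambda\ell/4+C_1\theta_0\lambda^2+C_1\theta_0/\sigma\big]\Big).\tag{5}$$

Take $\lambda=\min\{1,\ell/(8C_1\theta_0)\}$. Since $\gamma'>1/2$, we have $\theta_0\le\varepsilon_1\ell\sqrt\sigma$. Together with $d,\theta_0\le\varepsilon_1$, this gives
$$\max\{d^2,\theta_0/\sigma\}\le\varepsilon_1\min\{\ell,\ell^2/\theta_0\}\le C\varepsilon_1\lambda\ell .$$
For small $\varepsilon_1$, (5) is therefore at most $e^{-n\lambda\ell/16}$. Moreover $n\lambda\ell\ge n\theta_0/\sigma\ge n^{(1-\gamma')/2}$. Summing over $M$ completes Step I.

**Step II: whp $\mathcal N_m$ is $k$-repelling.**

Let $Q(x,y)$ count the players with $x_i=y_i$ and $f_i(x)f_i(y)<0$. Call $x$ *exceptional* if $\theta(x)>\theta_0$ and $Q(x,y)\le20k+2m$ for some $y$ with $k\le\operatorname{dist}(x,y)\le8k$.

Fix $x$ with $\theta(x)>\theta_0$ and $y$ in this range of distances. Then $h(x)\le\sqrt{2L}$, and the parameter $\tau$ of Lemma 5(c) satisfies
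$$\frac{\theta_0}{2L^2}\le\frac\tau\sigma\le\frac{3\theta_0}{L^2}.$$
The quantity $\sigma\theta_0/L^2\ge\sigma^{1-\gamma'}/\log^2\sigma$ is large, so Lemma 5(c) applies. A tie at $x$ and a strict sign change are disjoint events. Hence (1) and Lemma 5(a,c) give
$$\mathbb E\big[2^{\nu(x)}e^{-Q(x,y)}\big]\le\exp\Big(\frac{Cn\theta(x)}\sigma-\frac{cn\theta(x)\theta_0}{L^2}\Big)\le\exp\Big(-\frac{c_1n\theta_0^2}{L^2}\Big),$$
where $c_1$ is absolute. By Lemma 2 and (3), the expected number of exceptional points of $\mathcal N_m$ is at most
$$(n+1)\exp\Big(\frac{2D^2}n+CkL-\frac{c_1n\theta_0^2}{L^2}\Big).\tag{6}$$

Here $kL\le n\theta_0^2/L^3$, and $L$ is large. The ratio of $|D|/n$ to $\theta_0/L$ is also as small as we wish, as the following three cases show.

- If $d\sqrt\sigma\ge1$, then $\theta_0=\varepsilon_1$ and $|D|/n\le\varepsilon_0$.
- If $D\le0$ and $d\sqrt\sigma<1$, then $|D|/n\le\theta_0/(\varepsilon_1\sqrt\sigma)$.
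- If $D>0$, then $\theta_0=\sigma^{-\gamma'}$ and $D/n\le\sqrt{2\log\sigma}/\sigma$.

Since $n\theta_0^2/L^2\ge n^{1-\gamma'}/\log^2n$, (6) tends to zero.

Together with Step I, this shows that whp $Q(x,y)>20k+2m$ for all $x\in\mathcal N_m$ and all $y$ in the stated range. At most $m$ of the players counted by $Q(x,y)$ are dissatisfied at $x$. The others, more than $20k+m$ in number, are dissatisfied at $y$. Both conditions of Definition 1 follow.

**Step III: whp $x(0)$ is far from $\mathcal N_m$.**

Fix $x$ with $\theta(x)>\theta_0$. By Lemma 5(b), each player is dissatisfied at $x$ with probability at least $c\theta_0/L$. Inequality (1) and the exponential Markov inequality give
$$\mathbb P(x\in\mathcal N_m)\le\exp(m-cn\theta_0/L).$$
At most $e^{CkL}$ configurations lie within distance $4k$ of $x(0)$, and $m\le D^2/n\le n\theta_0^2/L^2$. A union bound and Step I finish the proof. ∎

### Proof of Lemma 4

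Start with $U_0=B$. At stage $l$, the players in $B\setminus U_l$ have been assigned actions $x_j^*$. For $i\in U_l$, let
$$F_i=Z_i+\sum_{j\in B\setminus U_l}W_{ij}x_j^*.$$
If $|F_i|>|U_l|$, assign to $i$ her strictly dominant action $\delta_i\operatorname{sgn}F_i$. The players left unassigned form $U_{l+1}$.

Fix $i$, and consider the modified procedure in which $i$ is never assigned an action. It does not depend on $Z_i$, and it agrees with the original procedure for as long as $i$ survives. Thus, for $a\ge1$, the event $\{i\in U_{l+1},\,|U_l|\le a\}$ requires $Z_i$ to lie in a set of at most $3a$ integers determined by the other $Z_j$. Summing over $i$,
$$\mathbb E\big[|U_{l+1}|\,\mathbf 1\{|U_l|\le a\}\big]=O(an^{-\eta}\log n).$$

By Markov's inequality and induction, whp $|U_l|\le n^{1/2-\eta-l\eta/2}$ for each $l\le\lceil1/\eta\rceil$. The last of these bounds is below one. ∎

### Proof of Theorem 2

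By symmetry, assume $M(x(0))\ge0$. A *round* consists of $\lceil2n\log n\rceil$ steps. Whp every player is activated in each of a bounded number of rounds.

**Case 1.** Choose $\eta\in(0,1/2)$ with $1-\alpha^2/2<1/2-\eta$, and put $b=n^{1/2-\eta}$. For a fixed $x$ with $M(x)\ge(\alpha-o(1))D^*$, Bernstein's inequality gives
$$\mathbb P(f_i(x)\le2\sqrt n)\le n^{-\alpha^2/2+o(1)}.\tag{7}$$

*The first round.* Define a reference trajectory $\bar x(t)$ with the same start and activations, in which an activated player $i$ always chooses $\delta_i$. It is independent of the graph.

Generate the order of first activations by independent uniform labels in $[0,1]$. Once the players with labels at most $u$ have moved,
$$M(\bar x)=(1-u)M(x(0))+uD+O(\sqrt n\log\log n).$$
This holds whp uniformly in $u$, by the Dvoretzky–Kiefer–Wolfowitz inequality. We may therefore condition on activations for which (7) applies to every $\bar x(t)$.

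Call an activation of $i$ *bad* if $f_i(\bar x)\le2\sqrt n$ at that time. By (7) and Markov's inequality, whp the first round contains at most $b$ bad activations. Inductively, $x(t)$ and $\bar x(t)$ differ only at players who have had one: at any other activation $f_i(x)>2\sqrt n-2b>0$, so the player chooses $\delta_i$. After the first round, $x$ thus differs from $\delta$ on a set $B_1$ of size at most $b$.

*The remaining rounds.* Independently mark each pair of nodes with probability $1/\log^2n$. Let $B$ consist of the players for whom the unmarked links contribute at most $2\sqrt n$ to $f_i(\delta)$. The unmarked links have density $(1-o(1))p$, so (7) applies to them too, and whp $|B|\le b$.

By Bernstein's inequality, whp the marked links contribute at least $-\sqrt n$ to every $f_i(\delta)$. Hence $f_i(\delta)\ge\sqrt n>4b$ outside $B$. After the first round, all disagreements with $\delta$ therefore stay inside $B\cup B_1$. After the second round, every $i\notin B$ plays $\delta_i$ forever.

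Condition on the marks, on the links among unmarked pairs, and on the links inside $B$. Whp each $i\in B$ belongs to at least $n/(3\log^2n)$ marked pairs leaving $B$. These pairs are unexposed, and they are disjoint for different $i$. By the local limit theorem, Lemma 4 applies. Each further round carries out one stage of its elimination procedure, so a strict equilibrium is reached after $2+\lceil1/\eta\rceil$ rounds.

**Case 2.** Whp $\sqrt n/\log n\le M(x(0))\le n^{2/3}$. Condition on such a start. Write $f(x)=Ax+pM(x)\mathbf 1$, where $A=W-p\mathbf 1\mathbf 1^\top$. Whp $\|A\|\le C\sqrt n$ [21]. The expected increment of $M$ at $x$ is at least
$$\frac1n\Big(\sum_i\delta_i\operatorname{sgn}f_i(x)-\nu(x)-M(x)\Big).\tag{8}$$

The Berry–Esseen theorem and the Chernoff bound obtained from (1) show that whp, uniformly in $a$,
$$\#\{i\in\mathcal R:(Ax(0))_i\le a\sigma\}=|\mathcal R|\Phi(a)+O(n^{2/3}),$$
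and likewise for $\mathcal S$. If $\operatorname{dist}(x,x(0))\le n^{2/3}$, the norm bound shows that only $O(n^{2/3}\log^4n)$ coordinates of $A(x-x(0))$ exceed $\sigma/\log^2n$ in modulus. For all such $x$, (8) therefore equals
$$\frac Dn\big(2\Phi(pM(x)/\sigma)-1\big)+O(1/\log^2n).$$
This is at least $c/\log n$ while $M(x)\ge\sqrt n/(2\log n)$. By Azuma's inequality, whp $M$ stays above that level and exceeds $n^{0.6}$ at time $\lfloor n^{2/3}\rfloor$.

For every $x$ with $M(x)>0$, the norm bound also shows that at most $Cn^2/M(x)^2$ players have $f_i(x)\le0$. So (8) is at least $\varepsilon/3$ whenever $n^{0.55}\le M(x)\le D/2$. By Azuma's inequality again, whp $M$ reaches $D/2$ in $O(n)$ steps and then stays above $D/4$ for $n^2$ steps.

During the next round, only $O(1)$ players have $f_i(x)\le0$ at any time. Whp such players are activated at most $\log^2n$ times, so the round ends within distance $\log^2n$ of $\delta$. Since whp $\min_if_i(\delta)\ge pD/2$, one more round reaches the strict equilibrium $\delta$. ∎

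### Proof of Proposition 1

Let $J=2W-\mathbf 1\mathbf 1^\top+I$, whose entries above the diagonal are independent uniform signs. Put
$$v_i(x)=\delta_ix_i(Jx)_i/\sqrt n,\qquad\rho_+=|\mathcal R|/n,\qquad\rho_-=|\mathcal S|/n.$$
If $|M(x)|\le1$, then $|u_i(x)-\sqrt n\,v_i(x)/2|\le1$.

For a small fixed $\kappa>0$, choose a smooth convex function $\psi\ge0$ that vanishes exactly on $[3\kappa,\infty)$ and has bounded derivatives of orders one to four. With $\Lambda=\log^2n$, define
$$g=e^{-\Lambda\psi},\qquad w(x)=\prod_ig(v_i(x)),\qquad Z=\sum_{|M(x)|\le1}w(x).$$
The $L^1$ distance from $g$ to $g_0=\mathbf 1_{[0,\infty)}$ tends to $3\kappa$.

Let $\xi,\zeta$ be independent standard normal variables, write $\bar s=1-s$, and set
$$H(z)=\mathbb Eg(z+\xi),\qquad \Sigma=\max_z\Big[\sum_\pm\rho_\pm\log 2H(\pm z)-\frac{z^2}2\Big],$$
$$K_s(z)=\mathbb E\big[g(z+\sqrt s\,\xi+\sqrt{\bar s}\,\zeta)\,g(z+\sqrt s\,\xi-\sqrt{\bar s}\,\zeta)\big].$$
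For $s_\pm\in[0,1]$ and $z_1,z_2\in[-3,3]$, let $s=\sum_\pm\rho_\pm s_\pm$ and
$$\Psi=\sum_\pm\rho_\pm\Big[s_\pm\log\frac{2K_s(\pm z_1)}{s_\pm}+\bar s_\pm\log\frac{2K_{\bar s}(\pm z_2)}{\bar s_\pm}\Big]-\frac{z_1^2+z_2^2}2,$$
where terms with zero coefficient vanish. The function $\Psi$ is invariant under the reflection $(s_\pm,z_1,z_2)\mapsto(\bar s_\pm,z_2,z_1)$.

**Step I: $\Sigma>0$ and $\Psi\le2\Sigma$.** We prove this for small $\varepsilon_0$, for $\kappa$ small in terms of $\lim D/n$, and for large $n$.

For $g=g_0$ and $\rho_+\ne\rho_-$, the function defining $\Sigma$ vanishes at zero and has nonzero derivative there. So $\Sigma>0$, and $\Sigma$ stays bounded away from zero for $g$ near $g_0$.

*The boundary.* For $g=g_0$, small $\bar s$ and $|z|\le3$, we have $K_s(z)\le(1-c\sqrt{\bar s})H(z)$. Using $K_{\bar s}\le1$, we obtain
$$\Psi\le\Sigma-c\sqrt{\bar s}+C\bar s\log(1/\bar s)\le\Sigma$$
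whenever $\bar s$ is below an absolute constant $s_0$. The functions $H$ and $K_s$ depend uniformly continuously on $g$ in $L^1$. For $g$ near $g_0$, the same argument thus gives $\Psi\le2\Sigma$ whenever $\min(s,\bar s)\le s_0$.

*The interior.* First take $g=g_0$ and $\rho_\pm=1/2$. Jensen's inequality gives
$$\Psi\le s\log\frac{K_s(z_1)+K_s(-z_1)}s+\bar s\log\frac{K_{\bar s}(z_2)+K_{\bar s}(-z_2)}{\bar s}-\frac{z_1^2+z_2^2}2.\tag{9}$$

The wedge $E=\{\sqrt s\,\xi\ge\sqrt{\bar s}\,|\zeta|\}$ has probability $\omega(s)/2$, where $\omega(s)=\frac2\pi\arcsin\sqrt s$. The radius $R=\sqrt{\xi^2+\zeta^2}$ is independent of $E$, exceeds $|\xi|$ almost surely, and satisfies $\mathbb ER^{2j}=2^jj!\le(2j)!/j!$. With $\lambda=z/\sqrt s$, it follows that
$$K_s(z)+K_s(-z)=\omega(s)e^{-\lambda^2/2}\,\mathbb E[\cosh\lambda\xi\mid E]\le\omega(s)e^{\lambda^2/2},\tag{10}$$
with a strict loss in the coefficient of $\lambda^2$. Consequently
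$$\Psi\le s\log\frac{\omega(s)}s+\bar s\log\frac{1-\omega(s)}{\bar s}\le0.\tag{11}$$

On $(0,1)$, the equation $\omega(s)=s$ holds only at $s=1/2$. So the only zero of $\Psi$ with $0<s<1$ is the center $s_\pm=1/2$, $z_1=z_2=0$.

Near the center, the loss from (10) is at least $c(z_1^2+z_2^2)$. The loss in the last inequality of (11) is at least $c(s-1/2)^2$, because $\omega'(1/2)=2/\pi\ne1$. When $s=1/2$ and $z_1=z_2=0$, the loss in (9) is at least $c(s_+-s_-)^2$. The Hessians of these three nonnegative losses have no common kernel. Hence the Hessian of $\Psi$ at the center is negative definite.

For $s$ bounded away from $0$ and $1$, the function $K_s(z)$ and its derivatives in $(s,z)$ depend continuously on $g$. For $\rho_\pm$ near $1/2$ and $g$ near $g_0$, the function $\Psi$ is therefore concave on a fixed ball around the center, and negative elsewhere in $\{\min(s,\bar s)\ge s_0\}$.

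By reflection symmetry, its maximum on the ball is attained with $s_\pm=1/2$ and $z_1=z_2$. Since $K_{1/2}=H^2$, this maximum is at most $2\Sigma$.

**Step II: Gaussian moments.** Temporarily give $J$ centered Gaussian entries, independent up to symmetry, with variance $1$ off the diagonal and $2$ on it. Then $(v_i(x))_i$ has the law of $(\xi_i+\delta_iz)_i$, where the $\xi_i$ are standard normal, $z\sim N(0,1/n)$, and all are independent. Integrating over a $1/n$-neighborhood of the maximizer defining $\Sigma$ gives
$$\mathbb EZ\ge n^{-C}e^{n\Sigma}.$$

Given $x,y$, divide the players into two blocks according to whether $x_i=y_i$. Let $s_\pm$ be the fractions of the two types that lie in the agreement block. Write
$$v_i(x)=\delta_i(a_i+b_i),\qquad v_i(y)=\delta_i(a_i-b_i),$$
where $a_i$ comes from the block containing $i$ and $b_i$ from the other block. The vectors $a,b$ are independent. On the two blocks, $a_i$ can be represented as $\sqrt s\,\xi_i+z_1$ and $\sqrt{\bar s}\,\xi_i+z_2$, with independent $z_1,z_2\sim N(0,1/n)$.

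Within the blocks, the $b_i$ are independent, with variances $\bar s$ and $s$ respectively. Across blocks their covariance is $1/n$. Let $b'$ have independent Gaussian coordinates with these variances, and let $b^\circ$ be $b'$ minus its block averages. If a block is empty, all three vectors vanish. Otherwise $\operatorname{Cov}b-\operatorname{Cov}b^\circ$ is constant on blocks, with entries $\bar s/(sn)$, $1/n$ and $s/(\bar sn)$, and is positive semidefinite.

For fixed $a$, the function $F(b)=w(x)w(y)$ is even and log-concave. By Anderson's inequality [22], increasing the covariance of a centered Gaussian vector cannot increase the mean of such a function. Thus $\mathbb EF(b)\le\mathbb EF(b^\circ)$.

The block averages of $b'$ are independent of $b^\circ$ and have variance at most one. With probability at least $cn^{-4}$, both are at most $n^{-2}$ in modulus, and then $F(b')\ge F(b^\circ)/2$. Hence $\mathbb EF(b)\le Cn^4\mathbb EF(b')$, which gives
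$$\mathbb E\,w(x)w(y)\le Cn^4\,\mathbb E\prod_{x_i=y_i}K_s(\delta_iz_1)\prod_{x_i\ne y_i}K_{\bar s}(\delta_iz_2).$$

Sum over all pairs, bounding the binomial coefficients by entropies. The values $(z_1,z_2)\notin[-3,3]^2$ contribute $o(1)$, and the rest contribute at most $n^Ce^{n\max\Psi}$. By Step I,
$$\mathbb EZ^2\le n^C(\mathbb EZ)^2.$$

Finally, choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\kappa]$ and to $0$ on $[2\kappa,\infty)$. Put $\tilde w(x)=w(x)\exp\sum_i\chi(v_i(x))$. Since $0\le ge^\chi-g\le2e^{-\Lambda\psi(2\kappa)}$, the representation $v_i=\xi_i+\delta_iz$, split at $|z|=3$, gives $\mathbb E\tilde w(x)\le3\mathbb Ew(x)$.

**Step III: return to graphs.** Let $F$ be one of $w(x)$, $\tilde w(x)$ and $w(x)w(y)$. As a function of a single entry of $J$, it satisfies $|F^{(j)}|\le(C\Lambda/\sqrt n)^jF$ for $j\le4$.

A uniform sign and a standard normal variable share their first three moments. By Taylor's formula, exchanging them in one entry changes $\mathbb EF$ by a factor $1+O(\Lambda^4/n^2)$. Replacing one diagonal entry by zero changes it by a factor $1+O(\Lambda^2/n)$. The total factor is $\exp(O(\log^8n))$.

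The bound on $\mathbb E\tilde w$ now shows that, in the graph model, configurations with more than $\log^9n$ indices satisfying $v_i\le\kappa$ contribute $o(\mathbb EZ)$ to $\mathbb EZ$. Let $\mathcal F$ be the set of graphs having a configuration with $|M(x)|\le1$ and at most $\log^9n$ such indices. The Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal F)\ge\exp(-C\log^8n).$$

**Step IV: high probability and exact equilibrium.** Let $W'$ be uniform on $\mathcal F$. Expose its pairs one at a time, and let $1/2+\epsilon_{ij}$ be the conditional probability that $\{i,j\}$ is a link. The entropy chain rule and Pinsker's inequality give
$$2\,\mathbb E\sum_{i<j}\epsilon_{ij}^2\le\log(1/\mathbb P(\mathcal F))\le C\log^8n.$$
Whp this sum is at most $\log^9n$. Then all but $2\log^{11}n$ players satisfy $\sum_j\epsilon_{ij}^2\le1/\log^2n$, and hence $\sum_j|\epsilon_{ij}|\le\sqrt n/\log n$.

Couple $W'$ pair by pair with a uniformly random graph $W$, so that they disagree with conditional probability $|\epsilon_{ij}|$. If $N_i$ counts the disagreements at $i$, then $\exp(N_i-2\sum_j|\epsilon_{ij}|)$ has mean at most one. So whp $N_i\le2\sum_j|\epsilon_{ij}|+2\log n$ for every $i$.

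It follows that whp $W$ admits a configuration $x$ and a set $B$, with $|B|\le\log^{12}n$, such that $u_i(x)\ge\kappa\sqrt n/3$ for all $i\notin B$. Choose $x$ and $B$ as functions of $W$.

Now mark each pair independently with probability $1/\log^2n$, and resample the marked pairs. The resulting graph is again uniformly random. The new value of $u_i(x)$ has conditional mean $(1-1/\log^2n)u_i(x)+O(1)$ and variance at most $n/\log^2n$. By Bernstein's inequality, whp it is at least $\kappa\sqrt n/4>2|B|$ for all $i\notin B$. These players strictly prefer their actions whatever is played in $B$.

Condition on $W$, the marks, and the new links inside $B$. As in the proof of Theorem 2, the resampled pairs leaving $B$ supply the hypothesis of Lemma 4. Whp the game restricted to $B$ has a strict equilibrium. Together with the actions $x_i$, $i\notin B$, it is a strict Nash equilibrium of the whole game. ∎
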